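# Hausdorff Content and Fixed-Distribution Learning of Transversal Function Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under a fixed distribution, a concept class is probably approximately correct (PAC) learnable exactly when it has finite metric entropy. For real-valued function classes, finite entropy is not necessary. We find the condition that replaces it for *transversal* classes, in which the probability that two members differ by at most $t$ is bounded by a constant times $t$ divided by their $L^1$ distance. Every set of linear systems with Gaussian inputs is such a class. A bounded transversal class is PAC learnable by a measurable algorithm if and only if it has arbitrarily fine countable covers whose diameters are summable to some power. For every transversal class, we also bound the least error attainable from $m$ samples, above and below, by a quantity defined through Hausdorff content. The bounds match up to a factor arbitrarily close to one in the sample size and a constant factor in the error. They extend to noisy measurements, up to an additive term equal to the noise level. For bounded convex transversal classes, finite entropy turns out to be necessary after all. An example shows that the characterization fails if the linear bound defining transversality is relaxed to any power less than one.**

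***Index Terms*—Compressed sensing, fixed distribution, Hausdorff content, metric entropy, PAC learning.**

## I. Introduction

Benedek and Itai [5] proved that a concept class is PAC learnable under a known distribution if and only if all of its covering numbers are finite. For classes of real-valued functions, only the sufficiency survives. Vidyasagar and Kulkarni [21] draw attention to this gap. Their shrinking width property characterizes the stronger notion of probably uniformly approximately correct (PUAC) learnability for function classes, and they contrast this with the lack of a matching condition for PAC learnability.

The failure of necessity is usually illustrated by writing the name of each function into the digits of its values. However, it also occurs in the identification problems that motivate [21]. Consider a linear system driven by white Gaussian noise. The pure delays form an infinite separated set, yet one exact measurement identifies the delay. Now suppose that the system with delay $n$ is known only to within an $n$-dimensional ball of radius $r_n$. The class is still not totally bounded, and its dimension is now infinite. It will be seen that the class is learnable if $r_n$ decays like a power of $n$, and is not learnable if $r_n$ decays like $1/\log n$.

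What separates the two cases is *Hausdorff content*. A covering number charges the same amount for every set in a cover. Content charges the $s$th power of the diameter, so that infinitely many sets may be used if they are small enough. Our main result is that, for transversal classes and measurable algorithms, content governs fixed-distribution learning, with the exponent $s$ playing the role of the sample size. The class need not be convex, compact, or finite-dimensional. In particular, the result applies to the recovery of a vector in an *arbitrary* subset of Hilbert space from Gaussian measurements, with constants that depend on neither the set nor the dimension.

Several lines of earlier work are related. The characterizations of real-valued learnability in [1], [2], and [4] concern the distribution-free problem. For a fixed distribution, upper bounds by local entropy go back to Le Cam [14], and Mendelson [16] gives such bounds for regression over convex classes. Lower bounds by entropy usually depend on noise. For example, the lower bound of Jalal *et al.* [11] for compressed sensing with a general prior is divided by the logarithm of the signal-to-noise ratio, and it vanishes with the noise. Kunsch, Novak, and Wnuk [13] do treat exact data. They show that noncompact linear problems cannot be solved from nonadaptive random linear measurements. For recovery with zero error, fractal dimensions are known to be decisive [3], [22]. To our knowledge, matching bounds at positive accuracy for arbitrary sets and exact data were not available, even in the linear Gaussian case.

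The tools come from geometric measure theory. The use of transversality together with an energy integral is due to Kaufman [12] and is developed in [15] and [17]. Frostman's lemma in general metric spaces is due to Howroyd [10]. A union bound over a cover with summable diameters appears in [3]. The contribution here is to identify a scale-sensitive quantity for which these two kinds of argument meet, with dimension-free constants.

Section II formulates the problem and collects the known results that are used. Section III defines thickness and states the main theorem. Its two halves are proved in Sections IV and V. Section VI derives the criterion for PAC learnability and treats convex classes. Section VII shows that the exponent in the transversality hypothesis cannot be lowered, and Section VIII lists some open questions.

## II. Problem Formulation and Earlier Results

### A. Learning from Exact or Noisy Values

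Let $(X,\mathcal S,P)$ be a probability space with $\mathcal S$ countably generated, so that $L^1=L^1(P)$ is separable. The *function class* $\mathcal F$ is a nonempty set of integrable real-valued functions on $X$. Distances are measured by

$$d(f,g):=\int_X|f(x)-g(x)|\,P(dx).$$

The closed ball with center $f$ and radius $r$ is written $B(f,r)$. A set is called *bounded* if its $d$-diameter is finite.

An *algorithm* is a family of measurable maps $A_m:(X\times\mathbb R)^m\to L^1$, and its output is denoted by $h_m$. The algorithms constructed below take their values in $\mathcal F$. Hence all the results remain true if this is made a requirement, as it is in [21].

Let $\sigma\ge0$. A *source of noise level $\sigma$* for $f\in\mathcal F$ is a probability measure $\overline P$ on $X\times\mathbb R$ that has marginal $P$ on $X$ and satisfies

$$\int|y-f(x)|\,\overline P(dx,dy)\le\sigma .$$

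The learner receives $m$ independent samples from $\overline P$. When $\sigma=0$, these are the usual labeled samples $(x_j,f(x_j))$.

*Definition 1:* The *minimax error* $e(m,\sigma)$ is the infimum of the numbers $\epsilon>0$ for which some algorithm satisfies

$$\overline P^{\,m}\{d(f,h_m)\le\epsilon\}\ge1/2$$

for every $f\in\mathcal F$ and every source of noise level $\sigma$ for $f$. It is $\infty$ if there is no such number. The class is *PAC learnable* if some algorithm, given exact values, satisfies

$$\lim_{m\to\infty}\ \sup_{f\in\mathcal F}P^m\{d(f,h_m)>\epsilon\}=0,\qquad\forall\epsilon>0 .$$

### B. Transversal Classes

*Definition 2:* Let $\kappa\ge1$ and $0<\alpha\le1$. The class $\mathcal F$ satisfies the *small ball condition* with parameters $(\kappa,\alpha)$ if

$$P\{x:|f(x)-g(x)|\le t\}\le\left(\frac{\kappa t}{d(f,g)}\right)^{\alpha}\tag{1}$$

for all $t\ge0$ and all $f,g\in\mathcal F$ with $d(f,g)>0$. The class is *$\kappa$-transversal* if (1) holds with $\alpha=1$.

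The condition passes to the closure of $\mathcal F$ in $L^1$. Indeed, if $f_n\to f$ and $g_n\to g$, then $P\{|f-g|<t'\}\le\liminf P\{|f_n-g_n|<t'\}$, and we may let $t'$ decrease to $t$.

*Example 1:* Let $x=(x_1,x_2,\ldots)$ be the input history of a system, and for $h\in\ell_2$ put $f_h(x)=\sum_ih_ix_i$. If the inputs are independent standard Gaussian variables, then $d(f_h,f_{h'})=\sqrt{2/\pi}\,\|h-h'\|_2$, and every set of such functions is $1$-transversal. The same holds for any family of jointly Gaussian variables with mean zero.

Next, let the inputs be independent, with mean zero, variance at most one, and densities bounded by $K$. The density of $f_h$ is then at most $\sqrt2K/\|h\|_2$. This is [18, Theorem 1.2] for finite sums, and the general case follows by conditioning on the tail of the sum. Since $d(f_h,f_{h'})\le\|h-h'\|_2$, every set of such functions is transversal with $\kappa=\max\{1,3K\}$.

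Some nonlinear systems are also covered. Suppose $a|u-v|\le|\phi(u)-\phi(v)|\le b|u-v|$ with $a>0$. Composing a $\kappa$-transversal class with $\phi$ gives a $(\kappa b/a)$-transversal class, which covers Wiener systems with such a nonlinearity. If $\mathcal F\cup(-\mathcal F)$ is $\kappa$-transversal, then $\{|f|:f\in\mathcal F\}$ is $2\kappa$-transversal, because $\big||f|-|g|\big|=\min\{|f-g|,|f+g|\}$. This covers real phase retrieval. ■

### C. Known Results

The first result is the point of departure.

*Theorem 1 [5], [20]:* A class of $[0,1]$-valued functions is PAC learnable if it is totally bounded with respect to $d$, and its sample complexity is then bounded in terms of its covering numbers alone. For $\{0,1\}$-valued functions, total boundedness is also necessary.

The second result combines the increasing sets lemma of Davies [7] with Choquet's capacitability theorem; see [8, 471H and 432K]. For a subset $A$ of a metric space and $s>0$, let $\mathcal H^s_\infty(A)$ be the infimum of $\sum_i(\operatorname{diam}U_i)^s$ over all countable covers $\{U_i\}$ of $A$.

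*Theorem 2:* If $A$ is a Borel subset of a complete separable metric space, then

$$\mathcal H^s_\infty(A)=\sup\{\mathcal H^s_\infty(K):K\subseteq A,\ K\text{ compact}\}.$$

## III. Hausdorff Content and Thickness

Fix the noise level $\sigma\ge0$. The *size* of a nonempty set $U$ of functions is

$$|U|:=\operatorname{diam}U+\sigma .$$

*Definition 3:* For $s>0$, the *$s$-content* of $U$ is

$$H_s(U):=\inf\Big(\sum_i|U_i|^s\Big)^{1/s},$$

where the infimum is over all finite or countable covers of $U$ by nonempty subsets $U_i$.

When $\sigma=0$, this is $\mathcal H^s_\infty(U)^{1/s}$. In all cases $H_s(U)\le|U|$, and $H_s(U)$ is nonincreasing in $s$. If $U$ is covered by $N$ sets of size $\epsilon$, then $H_s(U)\le2\epsilon$ once $s\ge\log_2N$. Thus $s$ is measured in the same units as metric entropy.

*Definition 4:* A nonempty bounded set $U$ is *$s$-thick* if $H_s(U)>|U|/2$. The *thickness* of $\mathcal F$ is

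$$\tau(s,\sigma):=\sup\{|U|:U\subseteq\mathcal F,\ U\text{ is }s\text{-thick}\},$$

with $\sup\emptyset=0$.

A thick set is one whose cost cannot be halved by cutting it into pieces. The thickness is nonincreasing in $s$. Also $\tau(s,\sigma)\ge\sigma$, because singletons are thick when $\sigma>0$.

The main result of the paper is the following.

*Theorem 3:* For every $\kappa\ge1$ and $\eta\in(0,1]$, there is a constant $C=C(\kappa,\eta)$ such that every $\kappa$-transversal class satisfies

$$\frac1C\,\tau\big((1+\eta)m,\sigma\big)\ \le\ e(m,\sigma)+\sigma\ \le\ C\,\tau\Big(\frac m{1+\eta},\sigma\Big)\tag{2}$$

for all $m\ge1$ and all $\sigma\ge0$.

The right inequality follows from Theorem 4 below and the bound $\sigma\le\tau(s,\sigma)$. The left inequality follows from Theorem 5.

## IV. An Upper Bound on the Minimax Error

The algorithm searches a countable cover of $\mathcal F$ for a piece that fits the data to within a multiple of its own size. Small pieces are unlikely to fit by accident, which is why infinitely many of them can be tolerated. The first two lemmas produce a cover that is economical near every possible target.

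*Lemma 1:* Suppose $\epsilon>\tau(s,\sigma)$. Then every nonempty bounded $U\subseteq\mathcal F$ has a countable cover by nonempty subsets $U_i$ with $|U_i|\le\epsilon$ and $\sum_i|U_i|^s\le|U|^s$.

*Proof:* If $|U|\le\epsilon$, use $U$ itself. Otherwise $U$ is not $s$-thick, so it has a cover with $\sum_i|U_i|^s\le(2|U|/3)^s$. In particular, each piece has size at most $2|U|/3$. Apply the same step to every piece of size greater than $\epsilon$, and continue. The sum never increases. After $n$ rounds, every piece has size at most $\max\{\epsilon,(2/3)^n|U|\}$, so finitely many rounds suffice. ■

*Lemma 2:* Suppose $\epsilon>\tau(s,\sigma)$. Then there are a countable cover $\{U_i\}$ of $\mathcal F$ by subsets of sizes $r_i:=|U_i|\le\epsilon$, and functions $c_i\in U_i$, such that

$$\sum_{i:\ d(f,c_i)\le2^j\epsilon}(r_i/\epsilon)^s\le2(j+4)\,2^{(j+3)s}\tag{3}$$

for all $f\in\mathcal F$ and all integers $j\ge0$.

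*Proof:* Call $\sum_i(|U_i|/\epsilon)^s$ the cost of a family $\{U_i\}$. Fix $f_0\in\mathcal F$, and divide $\mathcal F$ into the annuli

$$\mathcal F_0=\{g:d(f_0,g)<2\epsilon\},\qquad\mathcal F_k=\{g:2^k\epsilon\le d(f_0,g)<2^{k+1}\epsilon\},\quad k\ge1 .$$

For each nonempty annulus, consider its countable covers by nonempty subsets of size at most $\epsilon$. By Lemma 1, the infimum of their costs is finite. Choose a cover whose cost is within one of the infimum. Let $\{U_i\}$ consist of all the chosen pieces, and pick any $c_i\in U_i$.

Fix $f$ and $j$, and put $B=B(f,2^{j+1}\epsilon)$. Every piece counted in (3) lies in $B$. Consider those that belong to the cover of a single annulus. Their union has size at most $2^{j+2}\epsilon+\sigma\le2^{j+3}\epsilon$. By Lemma 1, they could be exchanged for pieces of total cost at most $2^{(j+3)s}$. Since the cover of the annulus is within one of optimal, their own cost is at most $2^{(j+3)s}+1\le2\cdot2^{(j+3)s}$.

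It remains to count the annuli that meet $B$. If $B$ meets $\mathcal F_k$ and $\mathcal F_l$ with $l\ge k+2$, then

$$2^{l-1}\epsilon\le2^l\epsilon-2^{k+1}\epsilon\le\operatorname{diam}B\le2^{j+2}\epsilon,$$

so $l\le j+3$. Hence $B$ meets at most $j+4$ annuli. ■

The upper bound holds for every exponent in the small ball condition.

*Theorem 4:* Suppose $\mathcal F$ satisfies (1). Let $\eta\in(0,1]$, $\alpha m\ge(1+\eta)s$, and $\epsilon>\tau(s,\sigma)$. Then there is an algorithm with values in $\mathcal F$ such that

$$\overline P^{\,m}\{d(f,h_m)>C\epsilon\}\le2^{-m}$$

for every $f\in\mathcal F$ and every source of noise level $\sigma$ for $f$. The constant $C$ depends only on $\kappa$, $\alpha$, and $\eta$.

*Proof:* Put $\theta=\eta/6$ and $L=16^{1/\theta}$, and take the cover of Lemma 2. Say that the index $i$ is *accepted* if

$$|y_l-c_i(x_l)|\le Lr_i$$

for all but at most $\theta m$ of the indices $l\in\{1,\ldots,m\}$. The algorithm returns $c_i$ for the first accepted index, and a fixed member of $\mathcal F$ if there is none. This map is measurable.

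Fix $f$ and its source, and let $U_{i_0}$ contain $f$. The expectation of $|y-c_{i_0}(x)|$ is at most $\sigma+\operatorname{diam}U_{i_0}=r_{i_0}$. By Markov's inequality, each sample violates the test for $i_0$ with probability at most $1/L$. This is also true when $r_{i_0}=0$. Therefore $i_0$ is accepted, except with probability at most

$$2^mL^{-\theta m}=8^{-m}.$$

In the same way, except with probability at most $8^{-m}$, no more than $\theta m$ samples have $|y_l-f(x_l)|>L\sigma$. Suppose this is the case. Since $\sigma\le r_i$, an index $i$ can then be accepted only on the event

$$E_i:=\big\{|f(x_l)-c_i(x_l)|\le2Lr_i\text{ for at least }q\text{ indices }l\big\},\qquad q:=(1-2\theta)m .$$

Note that $s\le\alpha m/(1+\eta)\le\alpha(1-3\theta)m$. Hence $s\le\alpha q\le m$ and $\alpha q-s\ge\alpha\theta m$.

Suppose $2^{j-1}\epsilon<d(f,c_i)\le2^j\epsilon$ with $j\ge1$. By (1) and a union bound over sets of indices,

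$$P^m(E_i)\le2^m\big(4\kappa L\,2^{-j}r_i/\epsilon\big)^{\alpha q}\le(8\kappa L)^m\,2^{-j\alpha q}\,(r_i/\epsilon)^s .$$

By (3), the sum over all such $i$ is at most

$$(8\kappa L)^m\,2(j+4)\,8^s\,2^{-j(\alpha q-s)}\le b_j^{\,m},\qquad b_j:=128\,\kappa L\,(j+4)\,2^{-\alpha\theta j}.$$

Choose $J\ge0$, depending only on $\kappa,\alpha,\eta$, so that $\sum_{j>J}b_j\le1/8$. Then $\sum_{j>J}b_j^m\le8^{-m}$.

Thus, except with probability at most $3\cdot8^{-m}\le2^{-m}$, some index is accepted and every accepted index satisfies $d(f,c_i)\le2^J\epsilon$. Take $C=2^J$. ■

## V. A Lower Bound on the Minimax Error

An exact real number can carry unlimited information, so the lower bound cannot come from counting labelings. Instead, we place a well-spread probability measure on a set of large content. We then estimate in two ways the probability that two nearby targets produce almost the same data.

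### A. A Measure on a Set of Large Content

The next lemma is a form of Frostman's lemma [9], [10]. A proof is given because the constant must be independent of the dimension, and because the case $\sigma>0$ is needed.

*Lemma 3:* Let $A\subseteq L^1$ be bounded, and if $\sigma=0$, let it be Borel. Suppose $0<a<H_s(A)$. Then there is a probability measure $\mu$, supported on a compact subset of $A$, such that

$$\mu(B(f,r))\le\left(\frac{6(r+\sigma)}a\right)^s,\qquad\forall f\in L^1,\ \forall r\ge0 .\tag{4}$$

*Proof:* Write $H^t_s$ for the content computed with $t$ in place of $\sigma$.

First let $N$ be a finite set and $t>0$. Among the measures $\nu$ on $N$ that satisfy $\nu(E)\le(\operatorname{diam}E+t)^s$ for all nonempty $E\subseteq N$, choose one of largest total mass. Call $E$ *tight* if equality holds. Every point of $N$ lies in a tight set, since otherwise its mass could be increased.

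Go through the tight sets in order of nonincreasing diameter, and keep each one that is disjoint from those already kept. Let $E_1,E_2,\ldots$ be the sets kept. Every point of $N$ is within distance $\operatorname{diam}E_i$ of some $E_i$. Consequently

$$H_s^t(N)^s\le\sum_i(3\operatorname{diam}E_i+t)^s\le3^s\sum_i\nu(E_i)\le3^s\nu(N).$$

Normalizing $\nu$ gives a probability measure $\mu_{N,t}$ on $N$ with

$$\mu_{N,t}(B(f,r))\le\left(\frac{3(2r+t)}{H^t_s(N)}\right)^s.\tag{5}$$

Suppose $\sigma>0$. By (5), it is enough to find a finite $N\subseteq A$ with $H_s(N)>a$. Assume there is none, and fix $a'$ with $a<a'<H_s(A)$. Every nonempty finite $N\subseteq A$ then has a partition with $\sum_i|U_i|^s\le(a')^s$. The number of parts is at most $n:=\lfloor(a'/\sigma)^s\rfloor$. The colorings in $\{1,\ldots,n\}^A$ that induce such a partition of $N$ form a nonempty closed set, which decreases as $N$ grows. By compactness, one coloring serves for all $N$. Its color classes show that $H_s(A)\le a'$, a contradiction.

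Suppose $\sigma=0$. By Theorem 2, there is a compact $K\subseteq A$ with $H_s(K)>a$. Let $N_t\subseteq K$ be a finite $(t/2)$-net. Any cover of $N_t$ can be enlarged to a cover of $K$ by adding at most $t$ to each diameter, so $H^t_s(N_t)>a$. Let $\mu$ be a weak limit of the measures $\mu_{N_t,t}$ along a sequence $t\to0$. By (5), it satisfies (4) for open balls. The bound for closed balls follows by letting the radius decrease. ■

### B. The Collision Argument

*Theorem 5:* Suppose $\mathcal F$ is $\kappa$-transversal, $\epsilon>e(m,\sigma)$, and $s>m$. Then every nonempty bounded $U\subseteq\mathcal F$ satisfies

$$H_s(U)^s\le\frac{16s}{s-m}\;6^s\,\big(88\,\kappa\,|U|\big)^m\,(3\epsilon+\sigma)^{s-m}.\tag{6}$$

In particular, for $\eta\in(0,1]$,

$$\tau\big((1+\eta)m,\sigma\big)\le\big(2^{19}\kappa/\eta\big)^{1/\eta}\,\big(3e(m,\sigma)+\sigma\big).\tag{7}$$

*Proof:* Fix an algorithm that attains accuracy $\epsilon$ with probability at least $1/2$, and write its output as $h(\mathbf x,\mathbf y)$. Put $R=|U|$, fix $f_0\in U$, and let $0<a<H_s(U)$. If there is no such $a$, then (6) is trivial.

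We use versions of the elements of $L^1$ for which $(f,x)\mapsto f(x)$ is jointly measurable. To obtain them, fix a dense sequence of functions, and let $g_{f,k}$ be the first one within distance $2^{-k}$ of $f$. Take the pointwise limit of $g_{f,k}$, which exists almost everywhere, and use zero where it does not exist. Changing versions does not alter the probability of success for any target.

*Step 1: A random target.* If $\sigma>0$, let $A=U$. If $\sigma=0$, let $A$ consist of those $f$ in the closure of $U$ on which the algorithm succeeds with probability at least $1/2$. This set contains $U$, and it is Borel by Fubini's theorem. In both cases $A$ is $\kappa$-transversal, $|A|=R$, and $H_s(A)>a$. Let $\mu$ be the measure supplied by Lemma 3.

Let $\lambda$ be the law of $(f,\mathbf u)$, where $f$ has law $\mu$ and $\mathbf u$ is independent of $f$ and uniform on $[-1,1]^m$. For $\mathbf x\in X^m$, define the label vector

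$$Y_{\mathbf x}(f,\mathbf u):=\big(f(x_l)+\sigma u_l\big)_{l=1}^m .$$

These labels come from a source of noise level $\sigma$ for $f$. Define also

$$\Delta_{\mathbf x}:=\Big\{\mathbf y\in\mathbb R^m:\sum_l|y_l-f_0(x_l)|\le4mR\Big\}.$$

The volume of this set is $V=(8mR)^m/m!\le(22R)^m$. Let $S_{\mathbf x}$ be the set of pairs $(f,\mathbf u)$ for which $\mathbf y=Y_{\mathbf x}(f,\mathbf u)$ lies in $\Delta_{\mathbf x}$ and $d(f,h(\mathbf x,\mathbf y))\le\epsilon$.

Each $|y_l-f_0(x_l)|$ has expectation at most $R$. By Markov's inequality, the labels fall outside $\Delta_{\mathbf x}$ with probability at most $1/4$. Therefore

$$\int\lambda(S_{\mathbf x})\,P^m(d\mathbf x)\ge1/4.\tag{8}$$

For $t>0$, define the collision probability

$$c_t(\mathbf x):=(\lambda\times\lambda)\big\{((f,\mathbf u),(g,\mathbf v)):\ d(f,g)\le3\epsilon,\ \|Y_{\mathbf x}(f,\mathbf u)-Y_{\mathbf x}(g,\mathbf v)\|_\infty\le t\big\}.$$

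*Step 2: Successful learning forces many collisions.* Fix $\mathbf x$, and let $\nu$ be the image under $Y_{\mathbf x}$ of the restriction of $\lambda$ to $S_{\mathbf x}$. By Lusin's theorem, there is a compact $K\subseteq\Delta_{\mathbf x}$, with $\nu(K)$ as close as desired to $\lambda(S_{\mathbf x})$, on which $h(\mathbf x,\cdot)$ is uniformly continuous.

Partition $\mathbb R^m$ into cubes of side $t$. Let $n_t$ be the number of cubes that meet $\Delta_{\mathbf x}$, so that $n_tt^m\to V$ as $t\to0$. For small $t$, two points of $K$ in the same cube $Q$ yield hypotheses within distance $\epsilon$ of each other. Hence any two elements of $S_{\mathbf x}$ whose labels lie in $K\cap Q$ have targets within distance $3\epsilon$. By the Cauchy–Schwarz inequality,

$$c_t(\mathbf x)\ge\sum_Q\nu(K\cap Q)^2\ge\nu(K)^2/n_t .$$

It follows that $\liminf_{t\to0}t^{-m}c_t(\mathbf x)\ge\lambda(S_{\mathbf x})^2/V$. Fatou's lemma, Jensen's inequality, and (8) now give

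$$\liminf_{t\to0}\ t^{-m}\int c_t\,dP^m\ge\frac1{16\,(22R)^m}.\tag{9}$$

*Step 3: Transversality permits few collisions.* Fix $f,g\in A$ with $d(f,g)+\sigma>0$. Let $x$ have law $P$, and let $u,v$ be uniform on $[-1,1]$, all independently. We claim that

$$\Pr\{|f(x)-g(x)+\sigma(u-v)|\le t\}\le\frac{4\kappa t}{d(f,g)+\sigma},\tag{10}$$

for all $t>0$ if $\sigma=0$, and for $0<t\le\sigma$ otherwise.

When $\sigma=0$, this follows from (1). When $0<t\le\sigma$, the event requires $|f(x)-g(x)|\le3\sigma$, and its conditional probability given $x$ and $v$ is at most $t/\sigma$. Its probability is therefore at most

$$t\min\Big\{\frac1\sigma,\frac{3\kappa}{d(f,g)}\Big\}\le\frac{(1+3\kappa)\,t}{d(f,g)+\sigma},$$

which proves (10).

If $\sigma=0$, then (4) shows that $\mu$ has no atoms, so the pairs with $d(f,g)=0$ can be ignored. Since the $m$ samples are independent, (10) gives

$$t^{-m}\int c_t\,dP^m\le(4\kappa)^m\iint_{d(f,g)\le3\epsilon}\big(d(f,g)+\sigma\big)^{-m}\,\mu(dg)\,\mu(df).\tag{11}$$

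Fix $f$, and put $W(g)=d(f,g)+\sigma$ and $w_0=3\epsilon+\sigma$. By (4), $\mu\{W\le w\}\le(6w/a)^s$ for all $w>0$. Hence

$$\begin{aligned}\int_{W\le w_0}W^{-m}\,d\mu&=w_0^{-m}\mu\{W\le w_0\}+m\int_0^{w_0}w^{-m-1}\mu\{W\le w\}\,dw\\&\le\frac s{s-m}\Big(\frac6a\Big)^sw_0^{\,s-m}.\end{aligned}\tag{12}$$

Combining (9), (11), and (12), and letting $a$ increase to $H_s(U)$, proves (6).

*Step 4: Thick sets.* Let $s=(1+\eta)m$, and let $U$ be $s$-thick, so that $H_s(U)>R/2$. Since $s\le2m$ and $16s/(s-m)\le32/\eta$, inequality (6) gives

$$R^{\eta m}\le\frac{32}\eta\,(144\cdot88\,\kappa)^m(3\epsilon+\sigma)^{\eta m}\le\Big(\frac{2^{19}\kappa}\eta\Big)^m(3\epsilon+\sigma)^{\eta m}.$$

Take roots, and let $\epsilon$ decrease to $e(m,\sigma)$. This proves (7), which is trivial when $e(m,\sigma)=\infty$. ■

The proof of Theorem 3 is now complete.

## VI. Necessary and Sufficient Conditions for Learnability

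Except in Section VI-C, the data are exact, and $\sigma=0$ is omitted from the notation.

### A. Summable Covers

*Theorem 6:* For a transversal class $\mathcal F$, statements i) and ii) below are equivalent. If $\mathcal F$ is bounded, all four are equivalent.

i) $\mathcal F$ is PAC learnable.

ii) $\tau(s)\to0$ as $s\to\infty$.

iii) For every $\epsilon>0$, the class has a countable cover by sets $U_i$ of diameter at most $\epsilon$ such that $\sum_i(\operatorname{diam}U_i)^s<\infty$ for some finite $s>0$.

iv) $H_s(\mathcal F)\to0$ as $s\to\infty$.

*Proof:* If i) holds, then $e(m)\to0$, and ii) follows from (7). If ii) holds, apply Theorem 4 for each large $m$, with $\eta=1$, $s=m/2$, and $\epsilon=\tau(m/2)+1/m$. The resulting algorithm is PAC.

Now let $\mathcal F$ be bounded. Lemma 1 with $U=\mathcal F$ shows that ii) implies iii). If a sequence belongs to some $\ell_s$ with $s$ finite, then its $\ell_s$ norm tends to its supremum as $s\to\infty$. Hence iii) implies iv). Finally, an $s$-thick set satisfies $|U|<2H_s(U)\le2H_s(\mathcal F)$, so iv) implies ii). ■

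*Remarks:* Statement iii) is the condition of Benedek and Itai with "finite" replaced by "summable to some power." It is unaffected by a bi-Lipschitz change of metric. For each of the independent input laws in Example 1, the density bound shows that $d(f_h,f_{h'})$ is comparable to $\|h-h'\|_2$. Consequently, a bounded subset of $\ell_2$ is learnable under one of these laws if and only if it is learnable under all of them.

Hausdorff dimension appears as the limiting case of zero error. If $m>\dim_H\mathcal F$, then $\tau(s)=0$ for some $s<m$, and (2) gives $e(m)=0$. Conversely, if $e(m)=0$, then $\tau(s)=0$ for all $s>m$. By Lemma 1, bounded subsets then have finite $s$-dimensional Hausdorff measure, so $\dim_H\mathcal F\le m$.

*Example 2:* We return to the class described in the Introduction. Let the inputs be white and Gaussian, and identify $f_h$ with $h\in\ell_2$. Let $\delta_n$ be the $n$th unit vector, and let $B_n$ be the unit ball of the span of $\delta_1,\ldots,\delta_n$. Given radii $r_n\in(0,1/4]$, put

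$$\mathcal F=\bigcup_nK_n,\qquad K_n:=\delta_n+r_nB_n .$$

This class is never totally bounded, and its Hausdorff dimension is always infinite. We claim that it is PAC learnable if and only if $\sum_nr_n^s<\infty$ for some $s$.

Suppose the series converges. All but finitely many $K_n$ have diameter at most $\epsilon$ and can be used as pieces of a cover. The remaining ones are compact and have finite covers. Thus iii) holds.

Suppose the series diverges for every $s$. Consider a cover by sets of Euclidean diameter at most $1/2$. Each such set meets only one $K_n$. A set of diameter $t$ occupies at most a fraction $\min\{1,(t/r_n)^n\}$ of the volume of $K_n$, and this is at most $(t/r_n)^s$ when $n\ge s$. The sets that meet $K_n$ therefore contribute at least $r_n^s$ to the sum in iii). Hence iii) fails. ■

### B. Convex Classes

For convex classes, thickness reduces to local entropy. Let $\rho(s)$ be the supremum of the numbers $R>0$ for which $\mathcal F$ contains more than $2^s$ functions with all pairwise distances in $(R/8,R]$. Set $\rho(s)=0$ if there is no such number.

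*Theorem 7:* Suppose $\mathcal F$ is convex and $\kappa$-transversal. Then

$$\rho(20m)/C\le e(m)\le C\rho(m/2),\qquad\forall m\ge1,$$

where $C$ depends only on $\kappa$. If $\mathcal F$ is also bounded, then it is PAC learnable if and only if it is totally bounded.

The last assertion parallels the result of [13] for linear problems. The first shows that, up to constants, exact data do not improve on the local entropy bound.

*Proof:* By Theorem 3 with $\eta=1$, the inequalities follow from

$$\rho(10s)/144\le\tau(s)\le\rho(s).\tag{13}$$

Let $U\subseteq\mathcal F$ have finite diameter $R>\rho(s)$. A maximal subset of $U$ with pairwise distances greater than $R/8$ has at most $2^s$ members. So $U$ is covered by at most $2^s$ sets of diameter at most $R/4$, and $H_s(U)\le R/2$. This proves the right inequality in (13).

For the left inequality, let $f_1,\ldots,f_N\in\mathcal F$ have pairwise distances in $(R/8,R]$, where $N>2^{10s}$. Put $\beta=1/32$. For each sequence $\omega=(\omega_0,\omega_1,\ldots)$ in $\{1,\ldots,N\}$, define

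$$g_\omega:=(1-\beta)\sum_{k\ge0}\beta^kf_{\omega_k}.$$

These functions lie in the convex hull of $f_1,\ldots,f_N$. They form a set $K\subseteq\mathcal F$ of diameter at most $R$. If $\omega$ and $\omega'$ first differ at the index $k$, then

$$d(g_\omega,g_{\omega'})\ge(1-\beta)\beta^kR/8-\beta^{k+1}R>\beta^kR/12 .$$

Let $\mu$ be the law of $g_\omega$ when the $\omega_k$ are independent and uniform. A set of diameter at most $\beta^kR/12$ has outer $\mu$-measure at most $N^{-(k+1)}\le\beta^{2s(k+1)}$. Hence a set of diameter $t$ has outer measure at most $(12t/R)^{2s}$, and so $H_{2s}(K)\ge R/12$.

On the other hand, let $\epsilon>\tau(s)$. The cover of $K$ given by Lemma 1 satisfies $\sum_i|U_i|^{2s}\le\epsilon^sR^s$, so $H_{2s}(K)\le\sqrt{\epsilon R}$. Thus $\epsilon\ge R/144$, which proves (13).

Finally, let $\mathcal F$ be bounded. If it is totally bounded, it satisfies iii) of Theorem 6. Otherwise, it contains an infinite set whose pairwise distances lie between two positive constants. By Ramsey's theorem, some infinite subset has all its distances in one interval $(R/8,R]$. Then $\rho(s)\ge R$ for all $s$, so $e(m)$ does not tend to zero. ■

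### C. The Effect of Noise

When $\sigma>0$, a cover of finite cost has only finitely many pieces. Covering numbers therefore reappear, but each piece costs as little as $\sigma^s$. Theorem 3 describes the passage between the noisy and exact regimes.

*Example 3:* Let $\mathcal F$ consist of $N\ge2$ pure delays with white Gaussian inputs. All pairwise distances equal $b=2/\sqrt\pi$. Let $0<\sigma<b$. A subset with $n\ge2$ members has content $\min\{b+\sigma,\ n^{1/s}\sigma\}$. Put

$$s^*:=\frac{\log N}{\log[(b+\sigma)/(2\sigma)]}.$$

Then $\tau(s,\sigma)=b+\sigma$ for $s<s^*$, and $\tau(s,\sigma)=\sigma$ for $s\ge s^*$. By (2), the minimax error is at most $C\sigma$ when $m\ge(1+\eta)s^*$, and at least $b/C-\sigma$ when $m<s^*/(1+\eta)$. ■

## VII. The Role of Transversality

By Theorem 4, summable covers imply learnability under the small ball condition with any exponent $\alpha>0$. The next example shows that the converse needs $\alpha=1$.

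*Example 4:* Fix an integer $b\ge2$, and put $D=4b$ and $\alpha=\log b/\log D$. This exponent approaches one as $b$ grows. We construct a class of $[0,1]$-valued functions that satisfies (1) with this exponent and is PAC learnable, but violates iii) of Theorem 6.

Consider the sequences $\omega=(\omega_1,\omega_2,\ldots)$ in which $\omega_1$ is any positive integer and $\omega_k\in\{1,\ldots,k\}$ for $k\ge2$. Write $\omega|k$ for the first $k$ terms. An input $x$ assigns to each such finite sequence $v$ a number $x_v\in\{0,\ldots,b-1\}$. Under $P$, these numbers are independent and uniform. Define

$$f_\omega(x):=\sum_{k\ge1}D^{-k}\big(2x_{\omega|k}+I\{k=\omega_1\}\big).$$

The digits of this expansion in base $D$ lie between $0$ and $2b-1$.

We first verify (1). Suppose $\omega$ and $\omega'$ first differ at the index $k$. Let $\ell$ be the first position at which the digits of $f_\omega(x)$ and $f_{\omega'}(x)$ differ. Then $\ell\ge k$. From position $k$ onward, the digits agree independently with probability at most $1/b$, so $P\{\ell\ge k+u\}\le b^{-u}$ for every real $u$. Moreover,

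$$D^{-\ell}/2\le|f_\omega(x)-f_{\omega'}(x)|\le D^{1-\ell}.$$

It follows that $D^{-k}/4\le d(f_\omega,f_{\omega'})\le D^{1-k}$, and that

$$P\{|f_\omega-f_{\omega'}|\le t\}\le(2tD^k)^\alpha\le\left(\frac{2Dt}{d(f_\omega,f_{\omega'})}\right)^\alpha .$$

Next, the class is PAC learnable. Each label has exactly one odd digit, and its position is $\omega_1$. Thus one sample identifies the subclass $\mathcal F_n=\{f_\omega:\omega_1=n\}$ that contains the target. For every $k$, this subclass is covered by $k!$ sets of diameter at most $D^{-k}$. These bounds do not depend on $n$, so Theorem 1 applies uniformly.

Finally, iii) fails. Give $\mathcal F_n$ the measure under which $\omega_2,\omega_3,\ldots$ are independent and uniform. A set of diameter less than $D^{-k}/4$ has outer measure at most $1/k!$. Hence, for every $s$, there is a constant $C_s$, independent of $n$, such that a set of diameter $t$ has outer measure at most $C_st^s$. Every cover of $\mathcal F_n$ therefore satisfies $\sum_i(\operatorname{diam}U_i)^s\ge1/C_s$. A set of diameter less than $1/(4D)$ meets only one $\mathcal F_n$. So the sum is infinite for every cover of $\mathcal F$ by such sets. ■

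## VIII. Conclusions

For transversal function classes and measurable algorithms, Hausdorff content takes over the role that metric entropy plays for concept classes. It characterizes PAC learnability under a fixed distribution. Through the thickness, it also determines the minimax error at every sample size and noise level, to the precision stated in (2). The result is not a characterization for all function classes, and Example 4 shows that this criterion does not extend to any small ball exponent below one.

Two questions remain open. First, polynomials of degree $k$ in Gaussian inputs, which describe Volterra systems, satisfy (1) with $\alpha=1/k$ by the inequality of Carbery and Wright [6]. Theorem 4 therefore applies to them, but we do not know whether their algebraic structure restores the lower bound. Second, it would be useful to have a comparable geometric description of the shrinking width property of [21], even for linear systems with Gaussian inputs.
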